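# Impartially Trimmed Comparison of Multivariate Distributions: the Minimax Exponent under Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Summary.** Impartial trimming compares two distributions on the line after discarding the ranks at which their quantile functions disagree most. We study this comparison in $\mathbb R^d$, $d\ge2$, using optimal transport quantiles based on the uniform law on the unit ball. We show that the empirical quantile function converges in measure at rate $n^{-1/(d+1)}$ for every distribution, with no moment, density or support condition. The bound depends on the distribution only through one quantile of the norm. For $d\geq3$, a finite fourth logarithmic moment improves the rate to $n^{-1/d}$. Given a bound on that quantile, we obtain a test of similarity that is valid in finite samples. When one law is bounded and the other may contain a small fixed fraction of arbitrary outliers, the minimax separation rate at small fixed thresholds is $n^{-1/(d+1)+o(1)}$. The lower bound comes from outliers that are all trimmed away, but that displace the ranks of the remaining data in a way no test can detect.

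*Keywords:* Impartial trimming, similarity, multivariate quantiles, optimal transport, heavy tails, minimax rates.

## 1. Introduction.

Two treatments can be interchangeable without having identical effects, and a few aberrant responses should not settle the matter. A test of similarity should therefore certify that two distributions are close on most of their mass, whatever happens on the rest.

For distribution functions $F$ and $G$ on the line, Munk and Czado (1998) based such a test on the distance between the quantile functions over a central interval of ranks. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán (2008) let the distributions choose the ranks, through

$$\tau_\alpha(F,G)=\inf_{A\subset(0,1),\ |A|=1-\alpha}\ \frac1{1-\alpha}\int_A\big(F^{-1}(t)-G^{-1}(t)\big)^2dt. \tag{1}$$

They took dissimilarity as the null hypothesis and calibrated the test by a central limit theorem, which assumes a smooth density and moments of order greater than four. The method is thus univariate, and its justification restricts the tails that trimming is meant to neutralize.

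The definition itself extends to $\mathbb R^d$. Every probability is the image of a uniform reference law under a unique gradient of a convex function (McCann (1995)). Álvarez-Esteban et al. (2011) used these maps to give several laws a common trimming pattern. Chernozhukov et al. (2017) and Hallin et al. (2021) developed them as multivariate quantile functions, and Singha et al. (2024) studied the associated Q-Q plots.

What is missing is a bound on the sampling error. Consistency needs no moments (Hallin et al. (2021), Ghosal and Sen (2022), Segers (2022)), and the breakdown points are those of univariate quantiles (Avella-Medina and González-Sanz (2024)). Known rates need more. For regular maps between compactly supported laws, the $L_2$ rate is $n^{-1/d}$ when $d\ge3$ (Hütter and Rigollet (2021), Manole et al. (2024)). Ding et al. (2024) allow polynomial tails, with more than two moments and smooth potentials. Without regularity, slower rates follow from stability inequalities that assume bounded support or moments; see Delalande and Mérigot (2023), Cazelles et al. (2026) and, for the sharp Hölder exponent $1/3$, OpenAI (2026) and Wang and Wang (2026). We know of no rate that covers every distribution, or even every contamination of a bounded one.

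This paper gives such a rate, in a loss that is weaker than $L_2$ but sufficient for trimmed comparisons. The rate is $n^{-1/(d+1)}$, and we prove that its exponent is optimal for testing similarity. For $d\ge3$, a logarithmic moment is enough to recover $n^{-1/d}$, with no smoothness assumption. In this sense unrestricted outliers cost one dimension.

The cause has no counterpart on the line. There, outliers affect the ranks of the other observations only through their numbers on the left and on the right. In $\mathbb R^d$ each remote outlier cuts a cap off the set of ranks, the largest outlier cutting first. What is left depends on the order of the cuts, and a sample reveals this order only in part.

Section 2 introduces the dissimilarity and states the results. Section 3 builds the example behind the lower bound. The proofs of the theorems are in the Appendix.

## 2. Impartial trimming of multivariate quantiles.

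Throughout, $d\ge2$, $B$ is the open unit ball of $\mathbb R^d$, and $U$ is normalized Lebesgue measure on $B$. The *quantile function* $T_P$ of a probability $P$ is the a.e. unique gradient of a convex function on $B$ that maps $U$ to $P$.

DEFINITION 2.1. *Let $0<\alpha<1$. For measurable $Z:B\to[0,\infty)$ put*

$$M_\alpha(Z)=\inf\Big\{\int Zh\,dU:\ 0\le h\le\tfrac1{1-\alpha},\ \int h\,dU=1\Big\}.$$

*The impartially trimmed dissimilarity of $P$ and $Q$ is $\tau_\alpha(P,Q)=M_\alpha(|T_P-T_Q|^2)$.*

This is finite for all $P$ and $Q$, and the same definition on the line gives (1). It is an upper bound for the smallest squared $L_2$-Wasserstein distance between the images of a common trimming $h\,dU$ under $T_P$ and $T_Q$.

PROPOSITION 2.1. *For measurable $Z,Z':B\to[0,\infty)$,*

*(a) $M_\alpha(Z)-M_\alpha(Z')\le(1-\alpha)^{-1}\int(Z-Z')_+\,dU$;*

*(b) if $U(Z>c)\le\alpha$, then $M_\alpha(Z)=M_\alpha(Z\wedge c)\le c$.*

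PROOF. Part (a) follows from the bound on $h$. The infimum is attained by keeping the smallest values of $Z$, so $M_\alpha(Z)$ is the average of the quantiles of $Z$ of orders in $(0,1-\alpha)$. This gives (b). □

Let $\mathcal P(\beta,R)$ be the set of probabilities with $P(|y|>R)\le\beta$. For each $\beta>0$, every probability belongs to $\mathcal P(\beta,R)$ for some $R$. Let $P_n$ be the empirical measure of i.i.d. observations $X_1,\dots,X_n$ with law $P$, and put

$$\varepsilon_n=n^{-1/(d+1)}.$$

For $0<q\le1$ we measure the error by

$$\mathcal D_{q,R}(P,P')=\int_{\{|T_P|\wedge|T_{P'}|\le R\}}\Big(1\wedge\frac{|T_P-T_{P'}|}R\Big)^q dU .$$

THEOREM 2.2. *Let $0<q\le1$, $R>0$, $n\ge2$ and $P\in\mathcal P(1/4,R)$.*

*(a) With $C$ depending only on $d$ and $q$,*

$$\mathbb E\,\mathcal D_{q,R}(P,P_n)\le\begin{cases}C\varepsilon_n^q,&q<1,\\ C\varepsilon_n\log n,&q=1.\end{cases} \tag{2}$$

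*(b) If $d\ge3$ and $\int\log^4(2+|y|/R)\,dP\le\mu$, then (2) holds with $n^{-1/d}$ in place of $\varepsilon_n$, and with $C$ depending also on $\mu$.*

We turn to the problem of testing

$$H_0:\tau_\alpha(P,Q)\ge\Delta^2\qquad\text{against}\qquad H_a:\tau_\alpha(P,Q)<\Delta^2 .$$

From now on, $0<\beta\le\min(\alpha/2,1/4)$. Let $Q_m$ be the empirical measure of $m\ge n$ i.i.d. observations from $Q$. In the one-sample problem put $Q_m=Q$. Our statistic is $S=M_\alpha(\hat Z)$, where

$$\hat Z=\begin{cases}|T_{P_n}-T_{Q_m}|^2\wedge4R^2&\text{where }|T_{Q_m}|\le R,\\ 4R^2&\text{elsewhere.}\end{cases}$$

If $Q(|y|>R)=0$ and $P_n(|y|>R)\le\alpha$, Proposition 2.1(b) shows that $S$ is the plug-in estimator $\tau_\alpha(P_n,Q_m)$.

THEOREM 2.3. *Let $P,Q\in\mathcal P(\beta,R)$ and $n\ge2$. The following hold with $C$ depending only on $d$ and $\alpha$.*

*(a) $\mathbb E(\tau_\alpha(P,Q)-S)_+\le CR^2\varepsilon_n\log n$.*

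*(b) If $Q(|y|>R)=0$, then $\mathbb E|\tau_\alpha(P,Q)-S|\le CR^2\varepsilon_n\log n$.*

*(c) If $P=Q$, then $\Pr\big(\tau_\alpha(P_n,Q_m)>4t^2R^2\varepsilon_n^2\big)\le Ct^{-1/2}$ for $1\le t\le1/\varepsilon_n$. In particular, $\tau_\alpha(P_n,P)=O_P(n^{-2/(d+1)})$ for every probability $P$.*

Fix a level $\gamma\in(0,1)$ and put $b_n=CR^2\varepsilon_n\log n/\gamma$. By Markov's inequality, the test that rejects $H_0$ when $S\le\Delta^2-b_n$ has level $\gamma$ for all $P,Q\in\mathcal P(\beta,R)$. If $Q(|y|>R)=0$, its power is at least $1-\gamma$ whenever $\tau_\alpha(P,Q)\le\Delta^2-2b_n$. No test achieves a better exponent, even when $Q$ is known.

THEOREM 2.4. *Put $\rho_n=\varepsilon_n\exp(-2\sqrt{\log n})$. There are $\Delta_0>0$ and $n_0$, depending only on $d,\alpha,\beta$, with the following property. For $n\ge n_0$ and $2\rho_n\le\Delta\le\Delta_0$ there is a probability $Q$ on the unit ball such that, for every test $\phi:(\mathbb R^d)^n\to[0,1]$, there are $P,P'\in\mathcal P(\beta,1)$ with*

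$$\tau_\alpha(P,Q)\le(\Delta-\rho_n)^2,\qquad \tau_\alpha(P',Q)\ge\Delta^2,\qquad|\mathbb E_P\phi-\mathbb E_{P'}\phi|\le\frac5n .$$

*The laws $P$ and $P'$ have the same restriction to the unit ball.*

Thus, for fixed $\Delta\le\Delta_0$, $P\in\mathcal P(\beta,1)$ and $Q$ on the unit ball, the minimax separation rate is $n^{-1/(d+1)+o(1)}$. The same is true of the minimax risk for estimating $\tau_\alpha(P,Q)$. In particular, uniform $\sqrt n$ inference is impossible already in the plane. The proof of Theorem 2.3(b) uses $T_{P_n}$ only through the loss in (2) with $q=1$. Hence no estimator of $T_P$ improves the exponent of that bound either.

REMARK 2.5. The upper and lower bounds differ by a factor $n^{o(1)}$. The constants are not optimized, so the test establishes a rate and is not yet a practical calibration. The laws in Theorem 2.4 depend on $n$ and on the test. That theorem concerns $\tau_\alpha$, not the smaller Wasserstein quantity mentioned after Definition 2.1.

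## 3. Example.

In this section $B$ denotes the closed ball. For a unit vector $\theta$, a *$\theta$-cap* of a convex body is its intersection with a half-space $\{\theta\cdot x>l\}$. Its *depth* is the supremum of $\theta\cdot x-l$ on the cap. The *cut* $(\theta,p)$ removes the $\theta$-cap of $U$-measure $p$.

Suppose that $P$ has atoms of masses $p_i$ at $r_i\theta_i$, with $r_1\gg r_2\gg\cdots\gg1$. Their ranks are then approximately the caps removed by the successive cuts $(\theta_i,p_i)$, and the rest of $P$ is ranked in the remaining body (Lemma A.4). This is a discrete form of the passage from optimal transport to Gauss maps in Bogachev and Kolesnikov (2009). We construct two lists of cuts that look alike when sampled but leave different bodies.

First we carve an approximate ellipsoid with small caps. For $0\le t\le1$, let $\mathcal E_t$ be $B$ compressed by the factor $1-\beta t$ in the direction $e_1+e_2$. Then $U(\mathcal E_1)=1-\beta$.

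PROPOSITION 3.1. *There is $C_1=C_1(d)$ such that, if $1/\delta$ is a positive integer, some cuts $(\theta_i,p_i)$, $i=1,\dots,N$, produce bodies $B=B_0\supset\dots\supset B_N$ with*

$$\mathcal E_1\subset B_N\subset(1+2\delta)\mathcal E_1.$$

*Each cap $\Gamma_i=B_{i-1}\setminus B_i$ has depth at least $\delta$, diameter at most $C_1\sqrt\delta$, and measure $p_i\le C_1\delta^{(d+1)/2}$.*

PROOF. At stage $j=1,\dots,1/\delta$, keep removing caps of depth at least $\delta$ cut off by tangent hyperplanes of $\mathcal E_{j\delta}$, for as long as there are any. Each has measure at least a constant times $\delta^d$, so the stage ends. The body then lies between $\mathcal E_{j\delta}$ and $\mathcal E_{j\delta}+\delta B$.

During the stage the body lies in $\mathcal E_{j\delta}+2\delta B\subset(1+4\delta)\mathcal E_{j\delta}$. Each removed cap is therefore contained in the image, under a linear contraction, of a cap of $(1+4\delta)B$ of depth $4\delta$. This gives the bounds. □

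Define the Thue–Morse words in the letters $\mathsf a,\mathsf b$ by

$$w_0=\mathsf a,\qquad \bar w_0=\mathsf b,\qquad w_{k+1}=\bar w_kw_k,\qquad\bar w_{k+1}=w_k\bar w_k .$$

The word $w_k$ ends in $\mathsf a$, and $\bar w_k$ ends in $\mathsf b$. Fix $K\ge1$ and let $O$ be the rotation in the $(e_1,e_2)$-plane by the angle

$$\omega=\frac{2^{-K}\sqrt\delta}{2dC_1}. \tag{3}$$

The *first list* replaces each cut $(\theta_i,p_i)$ by $2^K$ cuts of mass $2^{-K}p_i$ whose directions spell $w_K$, with $\mathsf a=\theta_i$ and $\mathsf b=O\theta_i$. The *second list* does the same with $\bar w_K$.

PROPOSITION 3.2. *The first list leaves $B_N$. The second leaves $OB_N$.*

PROOF. We show that the last letter of each word determines its effect. Write $\Gamma=\Gamma_i=B_{i-1}\cap\{\theta\cdot x>l\}$ and $p=p_i$, and let $\theta'$ be a unit vector with $|\theta'-\theta|\le\omega$. Fix $x_0\in\Gamma$ and put $\eta=\omega C_1\sqrt\delta$. Consider the $\theta'$-cap

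$$\Gamma'=B_{i-1}\cap\{\theta\cdot x+(\theta'-\theta)\cdot(x-x_0)>l+\eta\}.$$

It misses the base of $\Gamma$ and contains $\Gamma\cap\{\theta\cdot x>l+2\eta\}$. Being convex, it is contained in $\Gamma$. A homothety centred at a top point of $\Gamma$ gives

$$U(\Gamma')\ge(1-2\eta/\delta)^dp\ge(1-2^{-K})p .$$

So every $\theta$-cap or $\theta'$-cap of $B_{i-1}$ of measure at most $(1-2^{-K})p$ lies in $\Gamma$.

Now perform $2^K$ cuts of mass $2^{-K}p$ with directions in $\{\theta,\theta'\}$, the last being $\theta$. Before the last cut, the removed set is a union of caps of the kind just described, so it lies in $\Gamma$. The last cut removes exactly the rest of $\Gamma$. Induction on $i$ proves the first claim. For the second, apply the same argument to $OB_{i-1}$ and $O\Gamma_i$, with $\theta=O\theta_i$ and $\theta'=\theta_i$. □

### 3.1. Hiding the rotation

A few observations cannot tell the two words apart. This property of Thue–Morse words is classical (see Manvel et al. (1991)). We prove the form that we need.

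PROPOSITION 3.3. *Choose $k\le K$ positions independently and uniformly in $\{1,\dots,2^K\}$, and read the letters in order of position. The law of the resulting word is the same for $w_K$ and $\bar w_K$.*

PROOF. For $w=c_1\cdots c_M$, let $\Sigma(w)=e^{c_1}\cdots e^{c_M}$, a formal series in the noncommuting variables $\mathsf a,\mathsf b$. The coefficient of a word of length $k$ is $M^k/k!$ times the probability of reading that word. With $[\cdot,\cdot]$ denoting the commutator,

$$\Sigma(w_{j+1})-\Sigma(\bar w_{j+1})=[\Sigma(\bar w_j)-\Sigma(w_j),\ \Sigma(w_j)-1].$$

By induction, $\Sigma(w_j)-\Sigma(\bar w_j)$ has no terms of degree at most $j$. □

If $\delta^{(d+1)/2}$ is slightly smaller than $1/n$, it is unlikely that any word receives more than $K$ observations. The remaining bodies nevertheless differ by a rotation of order $2^{-K}\sqrt\delta$. This is the source of the exponent $1/(d+1)$.

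## Appendix.

A *potential* is a finite convex function $u$ on the open ball $B$. We write $P_u$ for the law of $\nabla u$ under $U$, and

$$u^*(y)=\sup_{x\in B}\{x\cdot y-u(x)\},\qquad D_u(x',x)=u(x')-u(x)-\nabla u(x)\cdot(x'-x),\qquad\langle y\rangle=1+|y| .$$

The function $u^*$ is finite and Lipschitz. For two potentials put $z=u-v$ and $w=v^*-u^*$. At points of differentiability, Fenchel's inequality gives

$$w(\nabla u(x))\ge z(x')-D_u(x',x),\qquad x'\in B. \tag{4}$$

Taking $x'=x$, and then exchanging $u$ and $v$, we get

$$w(\nabla v(x))\le z(x)\le w(\nabla u(x)). \tag{5}$$

The outer terms in (5) are equal only if $\nabla u(x)=\nabla v(x)$.

Fix $r\in(0,1/2)$ with $U(x_1>2r)>1/3$, and put $L=2/r$. Then

$$P_u(|y|>1)\le1/3\quad\Longrightarrow\quad u\text{ is $L$-Lipschitz on }rB. \tag{6}$$

Indeed, let $x\in rB$ and $y=\nabla u(x)\neq0$. Some $x'$ with $x'\cdot y>2r|y|$ has $|\nabla u(x')|\le1$. Monotonicity gives $r|y|\le y\cdot(x'-x)\le\nabla u(x')\cdot(x'-x)\le2$.

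Let $\mathcal L$ be the set of oriented lines $\ell=\zeta+\mathbb Re$ with $|e|=1$, $\zeta\perp e$ and $|\zeta|<r/2$. It carries the finite measure $d\ell=d\zeta\,de$. Writing $[a]$ for the projection of $a$ on $[-L,L]$, put

$$A_\ell=\int_{\ell\cap B}\big|[\partial_eu]-[\partial_ev]\big|,\qquad\Lambda(u,v)=\int_{\mathcal L}A_\ell^q\,d\ell .$$

The functional $\Lambda$ ignores additive constants and satisfies the triangle inequality. Moreover,

$$\mathcal D_{q,1}(P_u,P_v)\le C\Lambda(u,v). \tag{7}$$

To see this, note that the integrand of $A_\ell$ is at least $1\wedge|e\cdot\nabla z|$ wherever $|\nabla u|\wedge|\nabla v|\le1$. The directions of the lines of $\mathcal L$ through any $x\in B$ form a set of measure bounded below. On at least half of this set, $|e\cdot\nabla z(x)|\ge c|\nabla z(x)|$. Fubini's theorem and Jensen's inequality on each chord now give (7).

**Proof (of Theorem 2.2).** By scaling, take $R=1$. Let $\varepsilon=\varepsilon_n$ in case (a) and $\varepsilon=n^{-1/d}$ in case (b). In both cases $n\varepsilon^3\ge1$. We may assume that $n$ is large. Define $\chi$ by

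$$\chi(-\infty)=0,\qquad\chi'(s)=(|s|+\varepsilon)^{q-2}I(|s|\le10L), \tag{8}$$

and put $\|\chi\|=\sup\chi$. Then $\varepsilon^q\le C\varepsilon\|\chi\|$, and $\varepsilon\|\chi\|$ has the order claimed in the theorem. Let $u$ and $\hat v$ be potentials of $P$ and $P_n$. By Hoeffding's inequality, the event $\Omega=\{P_n(|y|>1)\le1/3\}$ fails with probability at most $e^{-n/72}$. By (7), it is enough to prove

$$\mathbb E[\Lambda(u,\hat v);\Omega]\le C\varepsilon\|\chi\|. \tag{9}$$

We average over a small shift of the potential, in the spirit of Kuznetsov (1976), and then use a leave-one-out argument, as in Bousquet and Elisseeff (2002).

*Step 1: shifting the potential.* For $0\le\lambda\le\varepsilon$ put $\psi_\lambda(y)=u^*(y)+\lambda\langle y\rangle$. Let $u_\lambda$ be the restriction to $B$ of the conjugate of $\psi_\lambda$. With $u$ extended as a closed convex function,

$$u_\lambda(x)=\min_{|\xi|\le\lambda}u(x+\xi)-\lambda.$$

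By (6), $|u_\lambda-u|\le(L+1)\varepsilon$ on $(r/2)B$. Also $u_\lambda^*\le\psi_\lambda$, with equality $P_{u_\lambda}$-a.e.

The Monge–Ampère measure $A\mapsto|\partial\psi(A)|$ of a finite convex function $\psi$ does not decrease when another such function is added (Figalli (2017), Chapter 2). Hence $|\partial\psi_\lambda(A)|\ge|\partial u^*(A)|\ge|B|P(A)$ for Borel sets $A$. Since $\partial\psi_\lambda$ takes values in the closed ball of radius $1+\lambda$,

$$d_{TV}(P_{u_\lambda},P)\le(1+\lambda)^d-1\le C\varepsilon. \tag{10}$$

*Step 2: adding an atom at the origin.* Put $j=\lceil n\varepsilon\rceil$. For $n-2j\le k\le n-j$ let

$$P^{(k)}=\frac1n\sum_{i\le k}\delta_{X_i}+\Big(1-\frac kn\Big)\delta_0 .$$

Let $v_k$ be its potential, normalized so that $u-v_k$ has median zero on $(r/2)B$. We have $d_{TV}(P^{(k)},P_n)\le C\varepsilon$.

On $\Omega$, (6) applies to $u$, $u_\lambda$, $v_k$ and $\hat v$. Apply Lemma A.1 below to the pairs $(u,u_\lambda)$, $(u_\lambda,v_k)$ and $(v_k,\hat v)$, adjusting additive constants in the first and last. This gives, on $\Omega$,

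$$\Lambda(u,\hat v)\le C\varepsilon\|\chi\|+C\int\chi(v_k^*-u_\lambda^*)\,d(P_{u_\lambda}-P^{(k)}).$$

By (5), the integral is nonnegative on the whole probability space. By Step 1, it is at most

$$C\varepsilon\|\chi\|+\int\chi(v_k^*-\psi_\lambda)\,d(P-P^{(k)}).$$

Averaging over $\lambda$, we obtain

$$\mathbb E[\Lambda(u,\hat v);\Omega]\le C\varepsilon\|\chi\|+C\,\mathbb E\int g_k\,d(P-P^{(k)}), \tag{11}$$

where

$$g_k(y)=\frac1\varepsilon\int_0^\varepsilon\chi\big(v_k^*(y)-u^*(y)-\lambda\langle y\rangle\big)\,d\lambda .$$

As a function of $v_k^*(y)$, this is nondecreasing with Lipschitz constant $\|\chi\|/(\varepsilon\langle y\rangle)$. The factor $1/\langle y\rangle$ is what removes the need for moments.

*Step 3: leaving one observation out.* Let $k<n-j$ and put $a_k=\mathbb Eg_k(X_k)\in[0,\|\chi\|]$. By independence and exchangeability,

$$\mathbb E\int g_k\,d(P-P^{(k)})\le\mathbb Eg_k(X_{k+1})-\frac kna_k\le a_{k+1}-a_k+C\varepsilon\|\chi\|+\frac{\|\chi\|}\varepsilon\,\iota_k, \tag{12}$$

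where

$$\iota_k=\mathbb E\,\frac{(v_k^*-v_{k+1}^*)_+(X_{k+1})}{\langle X_{k+1}\rangle}.$$

Our normalization forces $\inf(v_{k+1}-v_k)\le0$. So Lemma A.2 applies with $v=v_{k+1}$, $v'=v_k$ and $y=X_{k+1}$. By exchangeability we may average its bound over $X_1,\dots,X_{k+1}$, and this average is at most twice the integral with respect to $P^{(k+1)}$. With $V_\delta$ defined from $v_{k+1}$ as in Lemma A.3,

$$\iota_k\le\frac C{n\varepsilon}+C\sum_{\delta=1,1/2,1/4,\dots}\delta\ \mathbb E\int1\wedge\frac1{nV_\delta}\,dU .$$

Use $1\wedge t^{-1}\le t^{-3/4}$ and Lemma A.3, together with Jensen's inequality in case (b). The last expectation is then at most $C\min\{1,(\varepsilon^2/\delta)^\kappa\}$, with $\kappa=3(d+1)/8$ in case (a) and $\kappa=3d/8$ in case (b). In both cases $\kappa\ge9/8$, so $\iota_k\le C\varepsilon^2$.

Finally, average (11) and (12) over the $j$ values of $k$. The terms $a_{k+1}-a_k$ telescope and contribute at most $\|\chi\|/j\le\varepsilon\|\chi\|$. This proves (9). □

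LEMMA A.1. *Let $0<\varepsilon\le1$ and let $\chi$ be given by (8). Suppose that the potentials $u,v$ are $L$-Lipschitz on $rB$, and that the median of $u-v$ on $(r/2)B$ has absolute value at most $(L+1)\varepsilon$. Then*

$$\Lambda(u,v)\le C\Big(\varepsilon^q+\int\chi(v^*-u^*)\,d(P_u-P_v)\Big).$$

PROOF. Call the integral $J$. For $\ell=\zeta+\mathbb Re$, let $u_\ell(t)=u(\zeta+te)$ on the chord, and define $v_\ell$ likewise. Put $w_\ell=v_\ell^*-u_\ell^*$, using one-dimensional conjugates. For a.e. $a$,

$$w_\ell'(a)=|\{t:v_\ell'(t)\le a\}|-|\{t:u_\ell'(t)\le a\}| .$$

The two sets are nested intervals. Tonelli's theorem therefore gives $A_\ell=\int_{-L}^L|w_\ell'(a)|\,da$ and

$$J_\ell:=\int\chi'(w_\ell)(w_\ell')^2\,da=\int\big[\chi(w_\ell(u_\ell'(t)))-\chi(w_\ell(v_\ell'(t)))\big]dt .$$

Restricting the suprema that define the conjugates to the chord shows that, at $x=\zeta+te$,

$$w(\nabla v(x))\le w_\ell(v_\ell'(t))\le z(x)\le w_\ell(u_\ell'(t))\le w(\nabla u(x)). \tag{13}$$

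Integrating over parallel lines, and then over $e$, yields $\int_{\mathcal L}J_\ell\,d\ell\le CJ$.

On $\ell\cap rB$ both slopes lie in $[-L,L]$. By the inner inequalities of (13) and continuity, $z$ takes its values there in $w_\ell([-L,L])$. Hence, for $x,x'\in\ell\cap rB$,

$$|z(x)-z(x')|\le A_\ell,\qquad W_\ell:=\max_{[-L,L]}|w_\ell|\le A_\ell+|z(x)|\le10L. \tag{14}$$

The condition on the median, the first inequality in (14), and polar coordinates around $x$ give

$$\int_{rB}|z|^q\le C\varepsilon^q+C\int_{rB}\int_{(r/2)B}|z(x)-z(x')|^q\,dx'dx\le C(\varepsilon^q+\Lambda).$$

Each chord $\ell\cap rB$ has length at least $r$. Averaging the second inequality in (14) over it, we get

$$\int_{\mathcal L}(W_\ell+\varepsilon)^q\,d\ell\le C(\varepsilon^q+\Lambda).$$

By Schwarz's inequality and (8), $A_\ell^2\le2L(W_\ell+\varepsilon)^{2-q}J_\ell$. Hölder's inequality now gives

$$\Lambda\le CJ^{q/2}(\varepsilon^q+\Lambda)^{1-q/2}.$$

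Since $\Lambda$ is finite, either $\Lambda\le\varepsilon^q$ or $\Lambda\le CJ$. □

The next lemma bounds the influence of one observation. Its form is that of the Wolff potential estimates of Kilpeläinen and Malý (1994).

LEMMA A.2. *Let $v,v'$ be potentials of finitely supported laws with $P_v-P_{v'}=(\delta_y-\delta_0)/n$ and $\inf_B(v-v')\le0$. Suppose that $P_v(\{0\})\ge\varepsilon\ge2^{d+6}/n$. Put*

$$a(x)=v(x)+v^*(y)-x\cdot y\ge0,\qquad H_i=2^{-i}\langle y\rangle .$$

*Then, with $C=C(d)$,*

$$v'^*(y)-v^*(y)\le\frac{C\langle y\rangle}{n\varepsilon}+C\sum_{i\ge0}H_i\Big(1\wedge\frac1{nU(a\le H_i)}\Big).$$

PROOF. The case $y=0$ is trivial. Both potentials are piecewise affine and extend to $\bar B$. Put $z=v-v'$, $w=v'^*-v^*$ and $f=w\circ\nabla v$. For bounded nondecreasing $\varphi$,

$$\int\big[\varphi(f)-\varphi(w(\nabla v'))\big]dU=\frac{\varphi(w(y))-\varphi(w(0))}n, \tag{15}$$

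and the integrand is nonnegative by (5).

*A maximum principle.* Take $\varphi$ constant up to $w(y)$ and strictly increasing afterwards. The right side of (15) is at most zero, so $\nabla z=0$ a.e. on $\{z>w(y)\}$. Thus $z\vee w(y)$ is constant. By (5), $z\le w(y)$ on the nonempty set $\{\nabla v=y\}$, and hence everywhere. Symmetrically, $z\ge w(0)$ everywhere. In particular, $w(0)\le0$.

*Comparison of medians.* Let $\xi,\xi'$ be independent points of $B$ whose densities with respect to $U$ are at most $1/Z$, where $nZ\ge2^{d+3}$. Let $s,s'$ be medians of $f(\xi)$ and $f(\xi')$. We claim that

$$s-s'\le\frac{CG}{nZ},\qquad G=\mathbb E\big[(\nabla v(\xi)-\nabla v(\xi'))\cdot(\xi-\xi')\big]. \tag{16}$$

Suppose that $\eta=s-s'>0$. Let $\varphi$ be the projection on $[s',s]$, and put $b=\varphi(f)-\varphi(z)\ge0$. By (5) and (15), $\int b\,dU\le\eta/n$. By (4),

$$\varphi(f(x'))-\varphi(f(x))\le b(x')+(\nabla v(x')-\nabla v(x))\cdot(x'-x).$$

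Sum this along the points $\xi'+(i/N)(\xi-\xi')$, $i=0,\dots,N$. Each of them has density at most $2^d/Z$. The sum of the right sides is nonnegative, and the sum of the left sides equals $\eta$ with probability at least $1/4$. Therefore

$$\frac\eta4\le\frac{2^dN\eta}{nZ}+\frac GN .$$

Taking $N=\lfloor nZ/2^{d+3}\rfloor$ proves (16).

*A chain of medians.* Let $\xi_i$ be independent with densities $e^{-a/H_i}/Z_i$, and let $s_i$ be a median of $f(\xi_i)$. The constants $Z_i$ decrease, and $Z_i\ge e^{-1}U(a\le H_i)$. Integration by parts along the rays from any $x'\in\bar B$ gives

$$\mathbb E[\nabla a(\xi_i)\cdot(\xi_i-x')]\le dH_i, \tag{17}$$

because the boundary term is nonpositive. Since $\nabla a=\nabla v-y$, (16) and (17) imply

$$s_i-s_{i-1}\le\frac{CH_i}{nZ_i}\qquad\text{if }i\geq1\text{ and }nZ_i\ge2^{d+3}. \tag{18}$$

On $\{\nabla v=0\}$ we have $a\le2|y|$, $\nabla a=-y$ and $f=w(0)\le0$. In particular $Z_0\ge e^{-2}\varepsilon$. Apply (16) to $\xi_0$ and a uniform point of this set, with $Z=e^{-2}\varepsilon$ and $G\le dH_0+2|y|$. We get

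$$s_0\le C\langle y\rangle/(n\varepsilon). \tag{19}$$

For the other end of the chain, let $x^*\in\bar B$ attain $v'^*(y)$. Then $z(x^*)=w(y)+a(x^*)$, so $a(x^*)=0$ by the maximum principle. By (4),

$$f(x)\ge w(y)-D_v(x^*,x),\qquad 0\le D_v(x^*,x)\le\nabla a(x)\cdot(x-x^*).$$

Markov's inequality and (17) give $w(y)\le s_i+3dH_i$ for every $i$.

Let $i_0\ge1$ be the first index with $nZ_{i_0}<2^{d+3}$. Use the last inequality with $i=i_0-1$, and add (18) and (19). The term $3dH_{i_0-1}$ is at most $CH_{i_0}(1\wedge1/(nZ_{i_0}))$, so the lemma follows. If there is no such index, let $i\to\infty$. □

The exponent $(d+1)/2$ behind the next lemma is familiar from cap coverings of convex bodies (Bárány and Larman (1988)).

LEMMA A.3. *For a potential $v$ and $0<\delta\le1$, put*

$$V_\delta(x)=U\{x':D_v(x',x)\le\delta\langle\nabla v(x)\rangle\}.$$

*Then, with $C=C(d)$,*

$$\int V_\delta^{-3/4}dU\le C\min\Big\{\delta^{-3(d+1)/8},\ \delta^{-3d/8}\Big(\int\log^4(2+|y|)\,dP_v\Big)^{1/4}\Big\}.$$

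PROOF. Write $\nabla v(x)=|\nabla v(x)|\theta(x)$ with $|\theta(x)|=1$. Let $g(x)$ be a point of the grid $\sqrt{\delta/d}\,\mathbb Z^d$ nearest to $x+\theta(x)$. Classify $x$ by the pair

$$\big(g(x),\ \lfloor|g(x)-x|^2/\delta\rfloor\big).$$

Since $|g(x)-x|=1+O(\sqrt\delta)$, there are at most $C\delta^{-d/2}\delta^{-1/2}$ classes. Let $x,x'$ be in the same class, and put $\xi=g-x-\theta(x)$, so that $|\xi|^2\le\delta$. Then

$$\delta\ge|g-x'|^2-|g-x|^2=2(\theta(x)+\xi)\cdot(x-x')+|x-x'|^2\ge2\theta(x)\cdot(x-x')-\delta .$$

If also $v(x')\le v(x)$, it follows that $D_v(x',x)\le\delta|\nabla v(x)|$. On a class $A$, therefore, $V_\delta(x)\ge U\{x'\in A:v(x')\le v(x)\}$, and

$$\int_AV_\delta^{-3/4}dU\le\int_0^{U(A)}t^{-3/4}dt=4U(A)^{1/4}.$$

Summing over the classes with Hölder's inequality gives the first bound.

For the second, let $S_j=\{2^j\le\langle\nabla v\rangle<2^{j+1}\}$, $j\ge0$. Split $S_j$ into at most $C\delta^{-d/2}$ classes, on each of which Minty's map $x+2^{-j}\nabla v(x)$ has range of diameter at most $\sqrt\delta$. Within a class $A$,

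$$D_v(x',x)\le(\nabla v(x')-\nabla v(x))\cdot(x'-x)\le2^j\delta,$$

so $V_\delta\ge U(A)$ there. The integral is thus at most $C\delta^{-3d/8}\sum_jU(S_j)^{1/4}$. By Hölder's inequality, the sum is at most $C\big(\sum_j(j+1)^4U(S_j)\big)^{1/4}$. □

**Proof (of Theorem 2.3).** Put $Z=|T_P-T_Q|^2\wedge4R^2$. Since $2\beta\le\alpha$, Proposition 2.1(b) gives $\tau_\alpha(P,Q)=M_\alpha(Z)$.

Where $Z>\hat Z$ we have $\hat Z<4R^2$, so $|T_{Q_m}|\le R$ and $|T_{P_n}|\le3R$. There,

$$|Z-\hat Z|\le4R\min\{2R,\ |T_P-T_{P_n}|+|T_Q-T_{Q_m}|\}.$$

Hence

$$\int(Z-\hat Z)_+dU\le12R^2\big[\mathcal D_{1,3R}(P,P_n)+\mathcal D_{1,3R}(Q,Q_m)\big].$$

Proposition 2.1(a) and Theorem 2.2 prove (a).

If $Q(|y|>R)=0$, then $|T_Q|\le R$ and $|T_{Q_m}|\le R$ everywhere, and $|T_P|\le3R$ where $\hat Z>Z$. The same bound then holds for $\int(\hat Z-Z)_+dU$, which proves (b).

For (c), use Theorem 2.2 with $q=1/2$. The set $\{|T_P|\le R,\ |T_{P_n}-T_P|>tR\varepsilon_n\}$ has expected measure at most $Ct^{-1/2}$, and so has its analogue for $Q_m$. Outside an event of probability $Ct^{-1/2}$, both sets have measure at most $\alpha/4$. Then $|T_{P_n}-T_{Q_m}|\le2tR\varepsilon_n$ off a set of measure at most $\beta+\alpha/2\le\alpha$, and Proposition 2.1(b) applies. □

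**Proof (of Theorem 2.4).** In Section 3, take $K=\lceil\sqrt{2\log n}\rceil$. Let $\delta$ be the largest reciprocal of an integer with $C_1\delta^{(d+1)/2}\le e^{-K}/n$. By (3), $\omega\ge c\,\varepsilon_n2^{-K}e^{-K/3}$, and so

$$\delta=o(\rho_n),\qquad\rho_n=o(\omega). \tag{20}$$

Split every cut of the two lists into $n^3$ equal consecutive cuts in the same direction. This does not change the remaining bodies.

Let $W$ be the first coordinate of a point with law $U$, and let $G$ be its distribution function. Let $\nu$ be $U(B_N)$ times the law of $We_1/4$. Given integers $r_1>r_2>\dots\ge2$, form $P$ by adding to $\nu$ an atom of mass $p$ at $r_j\theta$, for the $j$-th cut $(\theta,p)$ of the first list and every $j$. Form $P'$ in the same way from the second list. Both laws are in $\mathcal P(\beta,1)$, because $U(B_N)\ge1-\beta$. Let $Q$ be the law of $sWe_1$, with $s\in[1/4,1]$ to be chosen. Then $T_Q(x)=sx_1e_1$.

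*Step 1: the two dissimilarities.* Let $\sigma$ and $\sigma'$ be the maxima of $x_1$ on $\mathcal E_1$ and $O\mathcal E_1$. Then

$$\sigma'^2=1-(2\beta-\beta^2)\cos^2(\pi/4+\omega),$$

and $\sigma^2$ is the same expression with $\omega=0$. Hence $\sigma\ge3/4$ and $\sigma'-\sigma\ge c\omega$.

Let $F$ be the distribution function of $x_1$ under the uniform law on $B_N$. The convex gradient mapping $U|_{B_N}$ to $\nu$ is $x\mapsto G^{-1}(F(x_1))e_1/4$. With $\lambda=1+2\delta$, Proposition 3.1 gives

$$\lambda^{-d}\big(1-G(t/\sigma)\big)\le1-F(t)\le\lambda^d\big(1-G(t/(\lambda\sigma))\big).$$

The hazard rate of $G$ is bounded below on $[-1/2,1)$. These inequalities and their analogues for the lower tail therefore imply

$$\sup_{0<t<1}|F^{-1}(t)-\sigma G^{-1}(t)|\le C\delta .$$

The same holds for $OB_N$, with $\sigma'$ in place of $\sigma$.

Let $\kappa^2$ be the average of $G^{-1}(t)^2$ over the interval of length $(1-\alpha)/U(B_N)$ centred at $1/2$. Then $\kappa\ge\kappa_0(d,\alpha)>0$. Now combine Proposition 3.2 and Lemma A.4, using Proposition 2.1 with truncation at $c=4$. In any given infinite set of integers, the radii can be chosen so that

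$$\tau_\alpha(P,Q)^{1/2}=\kappa|s\sigma-\tfrac14|+O(\delta),\qquad\tau_\alpha(P',Q)^{1/2}=\kappa|s\sigma'-\tfrac14|+O(\delta). \tag{21}$$

Put $\Delta_0=\kappa_0/2$, and choose $s$ by $\kappa(s\sigma-1/4)=\Delta-2\rho_n$. This choice does not depend on the test. By (20) and (21), both inequalities for $\tau_\alpha$ in the theorem hold for large $n$.

*Step 2: making the radii uninformative.* We reduce the test to one that uses only the order of the norms, following an idea of Moran et al. (1985).

Fix $k\le n$, integers $t_1>\dots>t_k\ge2$, and directions $\vartheta_1,\dots,\vartheta_k$ from the finite set used in the lists. Form a sample from the points $t_i\vartheta_i$ and $n-k$ independent copies of $We_1/4$, arranged in uniformly random order. Let $\phi_k(t,\vartheta)$ be the expectation of $\phi$ on this sample.

Colour $\{t_1,\dots,t_k\}$ by the array $(\lfloor n\phi_k(t,\vartheta)\rfloor)_\vartheta$. There are finitely many colours. Ramsey's theorem, applied successively for $k=1,\dots,n$, gives an infinite set of integers on which each of these colourings is constant. On this set, $\phi_k(t,\vartheta)$ is within $1/n$ of a number $\Psi(\vartheta)\in[0,1]$ that does not depend on $t$. Choose the radii of Step 1 in this set.

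*Step 3: comparing the samples.* Let $\Theta$ be the sequence of directions of the observations outside the unit ball, in decreasing order of norm. Each atom has mass at most $n^{-3}$, so two observations share an atom with probability at most $1/n$. Under either law, therefore,

$$|\mathbb E\phi-\mathbb E\Psi(\Theta)|\le2/n .$$

The numbers of observations belonging to the $N$ words have the same joint law under $P$ and $P'$. One of them exceeds $K$ with probability at most

$$\sum_i(np_i)^{K+1}\le ne^{-K^2}\le1/n .$$

Conditionally on these numbers, if none exceeds $K$, Proposition 3.3 shows that $\Theta$ has the same law under $P$ and $P'$. Thus $|\mathbb E_P\phi-\mathbb E_{P'}\phi|\le5/n$. □

LEMMA A.4. *Suppose that successive cuts $(\theta_j,p_j)$, $j=1,\dots,M$, leave a convex body $B_*$ of positive measure. Let $\nu$ be compactly supported with mass $U(B_*)$, and let $P=\nu+\sum_jp_j\delta_{r_j\theta_j}$. Let first $r_1\to\infty$, then $r_2\to\infty$, and so on. As a map into $\mathbb R^d\cup\{\infty\}$, $T_P$ converges in measure. Its limit is $\infty$ off $B_*$, and on $B_*$ it is the convex gradient mapping $U|_{B_*}$ to $\nu$.*

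PROOF. It suffices to treat one cut $(\theta,p)$ of a convex body $B'$. Let $T^r$ be the convex gradient mapping $U|_{B'}$ to $\nu'+p\delta_{r\theta}$, where $\nu'$ is fixed and compactly supported. Put $A_r=\{T^r=r\theta\}$.

By monotonicity, $\theta\cdot(x-x')\ge-C/r$ for a.e. $x\in A_r$ and $x'\in B'\setminus A_r$. Since $U(A_r)=p$ for large $r$, the sets $A_r$ converge in measure to the $\theta$-cap $\Gamma$ of measure $p$.

The images of $U|_{B'\setminus A_r}$ under $x\mapsto(x,T^r(x))$ have uniformly bounded, cyclically monotone supports. Every weak limit has cyclically monotone support and marginals $U|_{B'\setminus\Gamma}$ and $\nu'$. By McCann (1995), it is induced by the unique convex gradient between these measures. The first marginals converge in total variation, so $T^r$ converges to that map in measure on $B'\setminus\Gamma$. □
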